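\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\I}{\mathcal I}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}

\title{An Elementary Derivation of the Fyodorov--Nock Averages of Half-Integer Powers of GOE Characteristic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fyodorov and Nock gave bulk asymptotics for the GOE average of one or two characteristic polynomials divided by two square roots of characteristic polynomials. They also found the law of an off-diagonal entry of the Wigner $K$-matrix with Gaussian channels. We give short proofs that use no anticommuting variables, no group integrals and no saddle-point expansion beyond the leading order. When the arguments of the square roots lie on opposite sides of the real axis, the results, including the $K$-matrix law, follow from expanding along one row and applying dominated convergence. The formula for two polynomials and arguments on the same side is incorrect as printed, and we prove a corrected version. The argument also gives the matrix Cauchy law for two Gaussian channels at each fixed bulk energy.
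\end{abstract}

\section{Motivations, background and results}

\subsection{Introduction}

This article is about the large-$N$ behaviour of the averages
\begin{equation}\label{defC}
\C_{K,2}=\av{\frac{\prod_{k=1}^K\det(E+i\omega_k/N-H)}
{\det^{1/2}(E+i\eta_1/N-H)\,\det^{1/2}(E+i\eta_2/N-H)}},\qquad K=1,2,
\end{equation}
and
\begin{equation}\label{defR}
\R(\eta_1,\eta_2)=\av{\frac{|\det(E-H)|}
{\det^{1/2}(E+i\eta_1/N-H)\,\det^{1/2}(E+i\eta_2/N-H)}}.
\end{equation}
Here $H$ belongs to the Gaussian Orthogonal Ensemble (GOE): it is real symmetric of size $N$, with density proportional to $\exp(-\frac{N}{4J^2}\tr H^2)$. The $\omega_k$ are complex, the $\eta_j$ are real and nonzero, and $|E|<2J$. The square root of a determinant means the product of the principal square roots of the eigenvalues. We set $J=1$. This loses nothing, since multiplying $H$ and all spectral parameters by $J$ multiplies $\C_{K,2}$ by $J^{(K-1)N}$ and leaves $\R$ unchanged.

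The asymptotics of \eqref{defC}, and of $\R(x,-x)$ at $E=0$, are the main results of Fyodorov and Nock \cite{FN}. Our aim is a simple and complete proof of them. Equation numbers quoted from \cite{FN} refer to its arXiv version, where $\omega_k$ and $\eta_j$ are called $\omega_{Fk}$ and $\omega_{Bj}$.

\subsection{Motivations and background}

A Gaussian average over a real vector produces the inverse square root of a determinant. For this reason \eqref{defC} and \eqref{defR} occur in models of chaotic systems with time-reversal symmetry, for instance in the statistics of level curvatures \cite{FS95,vO}, of resonance widths \cite{FS12} and of the $K$-matrix; see \cite{FS26} for a recent review of the scattering theory. The Pfaffian formulas of \cite{BS} concern integer powers. The earlier work closest to ours is the following.

\begin{itemize}
\item {\bf Supersymmetry.} In \cite[Section 2.1]{FN} the averages \eqref{defC} are reduced to three- and four-fold integrals by Grassmann integration, Hubbard--Stratonovich transformations and several group integrals. The integrands vanish at the saddle points, so higher-order expansions are needed. These are deferred to the thesis \cite{Nock}, and \cite{FN} does not claim to treat them rigorously. We keep one step of that method, and only for $\eta_1\eta_2>0$: the passage from two real vectors to their Gram matrix, as in \cite{F02}.

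\item {\bf Block decomposition.} In \cite[Section 2.2]{FN}, following Schomerus, Frahm, Patra and Beenakker \cite{SFPB}, the denominator is written as a Gaussian integral over one vector, which is then rotated onto a coordinate axis. This is carried out for $\C_{1,2}$ with $E=0$ and $\eta_1=-\eta_2$. The lemma in Section~\ref{sec:row} rests on their idea, and our contribution is to show how much more it gives.

\item {\bf The $K$-matrix.} To reach $\R(x,-x)$, the absolute value is represented in \cite{FN} by two further square roots. This requires splitting off two rows. It leads to a fourth-order differential operator and to a double Bessel integral, whose evaluation is again deferred to \cite{Nock}. Belga Fedeli and Fyodorov \cite{BF} use the same two-row method to include absorption. We need only one row: after it is split off, what remains of the absolute value is a first moment of the level curvature law of \cite{FS95,vO}, and that law is a boundary case of $\C_{2,2}$. Brouwer \cite{Br} conjectured a matrix Cauchy law for the whole $K$-matrix. It was proved for unitarily invariant ensembles in \cite{FKN}, and the two-channel GOE case was left incomplete in \cite{FN}.
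\end{itemize}

\subsection{The results}

Write $E=2\cos\phi$ with $0<\phi<\pi$, and put
\[
\nu=\sin\phi,\qquad \zeta=e^{i\phi}=\tfrac E2+i\nu,\qquad \Lambda=e^{N(E^2-2)/4},\qquad
c=\frac{e^{i[(N+\frac12)\phi-\frac12NE\nu-\frac\pi4]}}{\sqrt{2\nu}} .
\]
Thus $\rho=\nu/\pi$ is the semicircle density. Let $\omega$ be the mean of the $\omega_k$, so that $\omega=\omega_1$ when $K=1$. Further, let
\[
\Delta=\omega_1-\omega_2,\qquad \eta=\tfrac12(\eta_1+\eta_2),\qquad \delta=\tfrac12|\eta_1-\eta_2|,
\]
\[
\chi=\frac{\sinh\nu\Delta}{\Delta},\qquad
\psi=\frac{1}{\Delta}\frac{d\chi}{d\Delta}=\frac{\nu\Delta\cosh\nu\Delta-\sinh\nu\Delta}{\Delta^3}.
\]
Both $\chi$ and $\psi$ are entire in $\Delta$. The Macdonald functions are denoted by $K_j$.

\begin{theorem}
Fix $E\in(-2,2)$, complex $\omega_k$ and real nonzero $\eta_j$, and let $N\to\infty$.
\begin{itemize}
\item If $\eta_1\eta_2<0$, then
\begin{align}
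\C_{1,2}&=\frac{i\,e^{iE(\omega-\eta)/2}}{\sqrt{2\pi N}}
\Big\{\big(c\bar\zeta e^{\nu\omega}+\bar c\zeta e^{-\nu\omega}\big)(\omega-\eta)K_0(\nu\delta)\notag\\
&\hspace{8em}+\big(c\bar\zeta e^{\nu\omega}-\bar c\zeta e^{-\nu\omega}\big)\delta K_1(\nu\delta)+o(1)\Big\},\label{C1opp}\\
\C_{2,2}&=\sqrt{\frac{8N}{\pi}}\,\Lambda\,e^{iE(\omega-\eta/2)}
\Big\{\big[\delta^2-(\omega_1-\eta)(\omega_2-\eta)\big]\psi K_0(\nu\delta)\notag\\
&\hspace{10em}+\nu\delta\chi K_1(\nu\delta)+o(1)\Big\},\label{C2opp}
\end{align}
and, with $b=\sqrt{-\eta_1\eta_2}$,
\begin{equation}\label{Rlim}
\R(\eta_1,\eta_2)\to\frac{e^{-iE\eta/2}}{\pi}\int_{-\infty}^\infty\frac{e^{-i\nu\eta y}}{1+y^2}
\Big(1+\nu b\sqrt{1+y^2}\Big)e^{-\nu b\sqrt{1+y^2}}\,dy .
\end{equation}
In particular,
\begin{equation}\label{Rx}
\R(x,-x)\to\frac2\pi\Big(\nu|x|K_0(\nu|x|)+\int_{\nu|x|}^\infty K_0(y)\,dy\Big).
\end{equation}
\item If $\eta_1,\eta_2>0$, then
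\begin{align}
\C_{1,2}&=e^{(iE/2+\nu)(\omega-\eta)}+o(1),\label{C1same}\\
\C_{2,2}&=\Lambda\,e^{iE\omega-(iE/2+\nu)\eta}\Big\{c\,e^{2\nu\omega}
+\frac{\bar c}{2\nu}\Big[\nu\cosh\nu\Delta+\big(1-4\nu(\omega-\eta)\big)\chi\notag\\
&\hspace{13em}+4(\omega-\eta_1)(\omega-\eta_2)\psi\Big]+o(1)\Big\}.\label{C2same}
\end{align}
\end{itemize}
The case $\eta_1,\eta_2<0$ follows, since $(\omega_k,\eta_j)\mapsto(-\bar\omega_k,-\eta_j)$ conjugates $\C_{K,2}$.
\end{theorem}

\begin{corollary}
Fix $E\in(-2,2)$. Let $\mathbf w_1,\mathbf w_2$ have i.i.d.\ $\mathcal N(0,1/N)$ entries, independent of $H$, and let $\mathsf K_{ab}=\mathbf w_a^T(E-H)^{-1}\mathbf w_b$. Then $\mathsf K_{12}/\nu$ converges in distribution to the law with density
\begin{equation}\label{PK}
\mathcal P(k)=\frac{2}{\pi^2(1+k^2)}\Big(1+\frac{\arsinh k}{k\sqrt{1+k^2}}\Big).
\end{equation}
The matrix $(\mathsf K-E/2)/\nu$ converges in distribution to the real symmetric $2\times2$ matrix $C$ with density proportional to $\det(1+C^2)^{-3/2}$.
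\end{corollary}

These statements compare with \cite{FN} as follows.
\begin{itemize}
\item Formulas \eqref{C1same}, \eqref{C1opp} and \eqref{C2opp} are (13), (14) and (17) of \cite{FN}, with all prefactors. The constant used there is $A=2^Ni^{N-1}\sqrt\nu\,\bar c\zeta$. At $E=0$, formulas \eqref{Rx} and \eqref{PK} are (22) and (23) of \cite{FN}. Formula \eqref{Rlim} evaluates the average (26), which was left open there.
\item Formula \eqref{C2same} replaces (16) of \cite{FN}, which cannot hold as printed. To see this, take $E=0$, $N$ even and $\omega_1=\omega_2=\eta_1=\eta_2=\eta>0$. Then $\C_{2,2}=\av{\det(i\eta/N-H)}$ is a Hermite polynomial, and by \eqref{hasym} below it is asymptotically proportional to $\cosh\eta$. The printed formula is proportional to $e^{-\eta}$.
\end{itemize}

\section{Derivation of the main results}

We work with $X=\sqrt NH$, which has density proportional to $e^{-\tr X^2/4}$. From now on GOE matrices of every size have this normalisation. Put
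\[
x_0=\sqrt NE,\qquad x_k=x_0+\frac{i\omega_k}{\sqrt N},\qquad z_j=x_0+\frac{i\eta_j}{\sqrt N},\qquad
\sigma(\lambda)=(z_1-\lambda)(z_2-\lambda),
\]
\[
D(x)=\det(x-X),\qquad W=D(z_1)^{-1/2}D(z_2)^{-1/2},\qquad M=N^{N/2}\Lambda .
\]
Then $\C_{1,2}=\av{D(x_1)W}$, $\C_{2,2}=N^{-N/2}\av{D(x_1)D(x_2)W}$ and $\R=\av{|D(x_0)|W}$.

\subsection{Averages without a denominator}\label{sec:known}

The results of this subsection are known, and we recall them in the form we need. Let $Y$ be a GOE matrix of size $n$ with characteristic polynomial $p_n$, and set $h_n(x)=\av{p_n(x)}$ and $f_n=\av{p_n(x_1)p_n(x_2)}$. For an independent standard Gaussian vector $\mathbf g$, let
\[
X(a,\tau)=\begin{pmatrix}a&\sqrt\tau\,\mathbf g^T\\ \sqrt\tau\,\mathbf g&Y\end{pmatrix}.
\]
Expansion along the first row shows that its characteristic polynomial is
\begin{equation}\label{row}
D(x)=(x-a)p_n(x)-\tau\,\mathbf g^T\adj(x-Y)\mathbf g .
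\end{equation}
The quadratic form has mean $p_n'(x)$ over $\mathbf g$. Rotating $\mathbf g$ onto an axis shows that, as a polynomial in $x$, it has the law of $|\mathbf g|^2p_{n-1}(x)$ with independent factors. So for fixed $a$ and $\tau$,
\begin{align}
\av{D(x)}&=(x-a-\tau\partial_x)h_n,\label{one}\\
\av{D(x_1)D(x_2)}&=\big[(x_1-a)(x_2-a)-\tau(x_1-a)\partial_{x_2}-\tau(x_2-a)\partial_{x_1}\big]f_n\notag\\
&\qquad+\tau^2n(n+2)f_{n-1}.\label{two}
\end{align}

Taking $\tau=1$ and averaging over $a\sim\mathcal N(0,2)$ turns these into recursions. The first is $h_{n+1}=(x-\partial_x)h_n$, so $h_n$ is the monic Hermite polynomial. Write $x_{1,2}=m\pm d$ and $G=\sum f_nu^n/n!$. The second recursion reads
$(1-u^2)\partial_uG=(m^2-d^2+2+3u-m\partial_m+d\partial_d)G$. Substitution shows that its solution is K\"osters' generating function \cite{Ko},
\begin{equation}\label{gf}
G=(1-u)^{-5/2}(1+u)^{-1/2}\exp\Big(\frac{m^2u}{1+u}-\frac{d^2u}{1-u}\Big).
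\end{equation}
By the formulas of Mehler and Christoffel--Darboux, $(1-u)^2G$ and $(1-u)G$ are the exponential generating functions of
\[
\ell_n=h_n(x_1)h_n(x_2)\qquad\text{and}\qquad
k_n=\frac{h_{n+1}(x_1)h_n(x_2)-h_n(x_1)h_{n+1}(x_2)}{x_1-x_2},
\]
respectively. Differentiating \eqref{gf} in $d$ gives $\partial_dk_{n+1}=-2d(n+1)f_n$.

For each fixed integer $j$ we have
\begin{gather}
h_{N+j}(x_1)=MN^{j/2}e^{iE\omega_1/2}\big\{c\zeta^je^{\nu\omega_1}+\bar c\bar\zeta^je^{-\nu\omega_1}+o(1)\big\},\label{hasym}\\
k_{N+j}=2M^2N^{j+1}e^{iE\omega}\{\chi+o(1)\},\qquad
f_{N+j}=4M^2N^{j+2}e^{iE\omega}\{\psi+o(1)\},\label{fasym}
\end{gather}
locally uniformly in $E\in(-2,2)$ and $\omega_k\in\mathbb C$. Formula \eqref{hasym} is the Plancherel--Rotach formula.\footnote{Theorem 8.22.9(a) of \cite{Sz} states that at $x=2\sqrt{n+1/2}\cos\varphi$,
\[
h_n(x)=\big(\tfrac{2}{\pi n}\big)^{1/4}\big(\tfrac{n!}{\sin\varphi}\big)^{1/2}e^{x^2/4}
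\big\{\cos\big[(n+\tfrac12)(\varphi-\tfrac12\sin2\varphi)-\tfrac\pi4\big]+O(1/n)\big\},
\]
locally uniformly in $\varphi\in(0,\pi)$. At fixed $x$ the phase has $n$-derivative $\varphi$. With Stirling's formula and $h_n'=nh_{n-1}$, this gives \eqref{hasym} and its first derivative at $\omega_1=0$. In the variable $\omega_1$, Hermite's equation tends to $y''-iEy'-y=0$, which extends \eqref{hasym} to compact subsets of $\mathbb C$.}
Inserting it into the expressions for $k_n$ and $f_n$ gives \eqref{fasym}. The errors are entire in the $\omega_k$. They may therefore be differentiated, and the maximum principle covers $\Delta=0$.

\subsection{Reduction to one row}\label{sec:row}

If $\eta_1\eta_2<0$, then $W=\det\sigma(X)^{-1/2}$ with principal roots. We take this as the definition of $W$ when $\eta_1\eta_2=0$. In both cases put $b=\sqrt{-\eta_1\eta_2}$, so that $\re\sigma(\lambda)=(x_0-\lambda)^2+b^2$ for real $\lambda$. The next lemma says that the weight $W$ can be moved entirely onto the first row.

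\begin{lemma}
Let $N\ge2$ and $\eta_1\eta_2\le0$. Let $\Phi(X)$ be invariant under orthogonal conjugation, with $\av{|\Phi|\det(\re\sigma(X))^{-1/2}}<\infty$. Write $\av{\Phi}_{s,t}$ for the mean of $\Phi$ at the $N\times N$ matrix $X(x_0-s/\sqrt N,\,t/N)$. Then
\begin{equation}\label{main}
\av{\Phi W}=\gamma_N\int_0^\infty\! dt\int_{-\infty}^\infty\! ds\;w_N(s,t)\av{\Phi}_{s,t},
\qquad \gamma_N\sim\frac1M\sqrt{\frac N{8\pi}},
\end{equation}
where $\gamma_N$ and $w_N$ do not depend on $\Phi$, and
\begin{gather}
w_N\to w=\frac{t^{-3/2}}{\sqrt{2\pi}}\exp\Big(-\frac{s^2-Est+t^2+2i\eta s+b^2}{2t}\Big),\label{w}\\
|w_N|\le C_0\,t^{-3/2}\exp\big(-\kappa\,[\,t+(s^2+b^2)/t\,]\big).\label{dom}
\end{gather}
The limits and the constants $C_0,\kappa>0$ are locally uniform in $E\in(-2,2)$ and the $\eta_j$.
\end{lemma}

\begin{proof}
Write $W=(2\pi)^{-N/2}\int_{\mathbb R^N}e^{-\mathbf u^T\sigma(X)\mathbf u/2}\,d\mathbf u$. By the hypothesis we may average under the integral, and by invariance we may then rotate $\mathbf u$ onto the first axis. If $(a,\mathbf v^T)$ is the first row of $X$, then $\sigma(X)_{11}=\sigma(a)+|\mathbf v|^2$. With $r=|\mathbf u|^2$ we get
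\[
\av{\Phi W}=\frac1{2^{N/2}\Gamma(N/2)}\int_0^\infty r^{N/2-1}\av{\Phi\,e^{-r\sigma(a)/2}e^{-r|\mathbf v|^2/2}}dr .
\]
The last exponential changes the variance of the entries of $\mathbf v$ to $\tau=1/(1+r)$ and contributes a factor $\tau^{(N-1)/2}$. Insert the density $(4\pi)^{-1/2}e^{-a^2/4}$ of $a$, and substitute $\tau=t/N$ and $a=x_0-s/\sqrt N$. This gives \eqref{main} with $\gamma_N=e^{-NE^2/4}/\big(2^{(N+1)/2}\Gamma(N/2)\big)$ and
\[
w_N=\mathbf 1_{t<N}\,\frac{t^{-3/2}}{\sqrt{2\pi}}\Big(1-\frac tN\Big)^{\frac N2-1}
\exp\Big[\frac{Es}2-\frac{s^2}{4N}-\frac12\Big(\frac1t-\frac1N\Big)(s+i\eta_1)(s+i\eta_2)\Big].
\]
The limit \eqref{w} is now clear, and Stirling's formula gives the asymptotics of $\gamma_N$.

For the bound, let $t<N$ and put $t'=t/(1-t/2N)\in[t,2t]$. Since $\log(1-t/N)\le-t'/N$,
\[
|w_N|\le C_0\,t^{-3/2}\exp\Big(\frac{Es}2-\frac{t'}2-\frac{s^2+b^2}{2t'}\Big).
\]
Now use $|s|\le t'/2+s^2/(2t')$ and $|E|<2$.
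\end{proof}

\subsection{Evaluation of the correlation functions for opposite signs}\label{sec:opp}

Take $\Phi=D(x_1)$ or $\Phi=D(x_1)D(x_2)$. By \eqref{one} and \eqref{two}, $\av{\Phi}_{s,t}$ is a polynomial in $(s,t)$ of degree at most two. For $b>0$ every polynomial is integrable against the bound \eqref{dom}. We may therefore replace $w_N$ by $w$, and the coefficients of the polynomial by their asymptotic values.

Completing the square in $s$ gives, for a polynomial $P$ and a standard Gaussian variable $\xi$,
\begin{equation}\label{rule}
\iint wP\,ds\,dt=e^{-iE\eta/2}\int_0^\infty\frac{dt}t\,e^{-\nu^2t/2-\delta^2/2t}\;
\mathbb E\,P\big(\tfrac{Et}2-i\eta+\sqrt t\,\xi,\;t\big).
\end{equation}
The remaining integral turns $t^j$ into $2(\delta/\nu)^jK_j$, where $K_j=K_j(\nu\delta)$.

\medskip\noindent{\it Proof of \eqref{C1opp}.}
By \eqref{one}, $\av{D(x_1)}_{s,t}=N^{-1/2}(s+i\omega+it\partial_\omega)h_{N-1}(x_1)$. The operator in parentheses multiplies the two terms of \eqref{hasym} by $s+i\omega-Et/2\pm i\nu t$. By \eqref{rule} these factors integrate to
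\[
2i\,e^{-iE\eta/2}\big[(\omega-\eta)K_0\pm\delta K_1\big].
\]
The overall constant is $\gamma_NM/N\sim(8\pi N)^{-1/2}$, and \eqref{C1opp} follows. \qed

\medskip\noindent{\it Proof of \eqref{C2opp}.}
Put $s_k=s+i\omega_k-Et/2$. By \eqref{two} and \eqref{fasym}, coefficient by coefficient,
\[
\frac{\av{D(x_1)D(x_2)}_{s,t}}{4M^2e^{iE\omega}}\to(s_1s_2+\nu^2t^2)\psi+t\Delta\psi' .
\]
In \eqref{rule} the product $s_1s_2$ has mean $t-(\omega_1-\eta)(\omega_2-\eta)$. The integral is therefore
\[
2e^{-iE\eta/2}\Big[-(\omega_1-\eta)(\omega_2-\eta)\psi K_0+\frac\delta\nu(\psi+\Delta\psi')K_1+\delta^2\psi K_2\Big].
\]
Use $K_2=K_0+2K_1/(\nu\delta)$ and $3\psi+\Delta\psi'=\nu^2\chi$. Since $8N^{-N/2}\gamma_NM^2\sim\sqrt{8N/\pi}\,\Lambda$, this is \eqref{C2opp}. \qed

\medskip
The last proof also covers the boundary case $\omega_1=\omega_2=\eta_2=0$, $\eta_1=2\theta\in\mathbb R$. There the hypothesis of the lemma reads $\av{|D(x_0)|}<\infty$. The polynomial is homogeneous of degree two, so it is integrable against \eqref{dom} even though $b=0$. Hence, locally uniformly in $E$ and $\theta$,
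\begin{equation}\label{curv}
\av{|D(x_0)|\,\det\Big(1+\frac{2i\theta}{\sqrt N}(x_0-X)^{-1}\Big)^{-1/2}}
=\sqrt{\frac{8N}\pi}\,M\nu\,\big\{e^{-iE\theta/2}\nu|\theta|K_1(\nu|\theta|)+o(1)\big\},
\end{equation}
where $yK_1(y)$ is read as $1$ at $y=0$. This is the level curvature formula of \cite{FS95,vO}.

\subsection{The absolute value and the distribution of $\mathsf K_{12}$}\label{sec:abs}

Apply the lemma to $\Phi=|D(x_0)|$. By \eqref{row},
\begin{equation}\label{absrow}
\av{|D(x_0)|}_{s,t}=N^{-1/2}\av{|p_{N-1}(x_0)|}\;\mathbb E^*|s-tU|,\qquad
U=N^{-1/2}\,\mathbf g^T(x_0-Y)^{-1}\mathbf g ,
\end{equation}
where $\mathbb E^*$ refers to the probability law of $(Y,\mathbf g)$ reweighted by $|p_{N-1}(x_0)|$. We need the limit law of $U$ and its uniform integrability. Both come from \eqref{curv}.

Use \eqref{curv} in size $n=N-1$ or $N-2$, with $E\sqrt{N/n}$ and $\theta\sqrt{n/N}$ in place of $E$ and $\theta$. The constant $M$ becomes $n^{n/2}e^{NE^2/4-n/2}\sim MN^{(n-N)/2}$. At $\theta=0$ we find
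\begin{equation}\label{absp}
\av{|p_{N-1}(x_0)|}\sim\sqrt{8/\pi}\,M\nu\sim\sqrt N\av{|p_{N-2}(x_0)|}.
\end{equation}
The mean of $e^{-i\theta U}$ over $\mathbf g$ is the determinant factor in \eqref{curv}, with $Y$ in place of $X$. So
\[
\mathbb E^*e^{-i\theta U}\to e^{-iE\theta/2}\,\nu|\theta|K_1(\nu|\theta|).
\]
That is, $U$ converges in distribution to $E/2+\nu V$, where $V$ has density $\frac12(1+y^2)^{-3/2}$. Note that $\mathbb E|y-V|=\sqrt{1+y^2}$, because the two sides have the same second derivative and both are $|y|+o(1)$ at infinity. By the remark after \eqref{row} and by \eqref{absp},
\[
\mathbb E^*|U|=\frac{(N-1)\av{|p_{N-2}(x_0)|}}{\sqrt N\av{|p_{N-1}(x_0)|}}\to1=\mathbb E\,|E/2+\nu V| .
\]
Convergence in distribution and convergence of the first absolute moment together imply uniform integrability. Therefore
\[
\mathbb E^*|s-tU|\to\sqrt{(s-Et/2)^2+\nu^2t^2}=\sqrt{s^2-Est+t^2},
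\]
and the left side is $O(|s|+t)$. Dominated convergence in \eqref{main}, with \eqref{absrow} and \eqref{absp}, gives
\[
\R(\eta_1,\eta_2)\to\frac\nu\pi\iint w(s,t)\sqrt{s^2-Est+t^2}\,ds\,dt .
\]
Substitute $s=t(E/2+\nu y)$ and put $\alpha=\nu\sqrt{1+y^2}$, so that the square root equals $\alpha t$. The $t$-integral is
\[
\frac1{\sqrt{2\pi}}\int_0^\infty t^{1/2}e^{-\alpha^2t/2-b^2/2t}\,dt=\alpha^{-3}(1+\alpha b)e^{-\alpha b},
\]
and this proves \eqref{Rlim}. For \eqref{Rx}, set $\eta=0$ and $y=\sinh v$, and use $K_0(x)=\int_0^\infty e^{-x\cosh v}dv$. \qed

\medskip
The elementary Fourier transform of $(a^2+k^2)^{-2}$ lets us rewrite the limit \eqref{Rlim} as
\begin{equation}\label{joint}
e^{-iE\eta/2}\iint e^{-i\nu(\eta y+bk)}\,\mathcal P(y,k)\,dy\,dk,\qquad
\mathcal P(y,k)=\frac2{\pi^2}\frac{\sqrt{1+y^2}}{(1+y^2+k^2)^2}.
\end{equation}
Averaging over $\mathbf w_1$ and $\mathbf w_2$ gives $\av{e^{ix\mathsf K_{12}}}=\R(x,-x)$. So the limit law of $\mathsf K_{12}/\nu$ has density $\int\mathcal P(y,k)\,dy$. With $u=y/\sqrt{1+y^2}$ this is $\frac2{\pi^2}\int_{-1}^1(1+k^2-k^2u^2)^{-2}du$, which equals \eqref{PK}. The statement about the whole matrix $\mathsf K$ is deduced in Appendix~\ref{app:B}.

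\subsection{Evaluation of the correlation functions for equal signs}\label{sec:same}

Let $\eta_1,\eta_2>0$. Write $D(z_j)^{-1/2}=(2\pi i)^{-N/2}\int e^{\frac i2\mathbf u_j^T(z_j-X)\mathbf u_j}d\mathbf u_j$ and put $B=\mathbf u_1\mathbf u_1^T+\mathbf u_2\mathbf u_2^T$. For an invariant polynomial $\Phi$, completing the square gives
\[
\av{\Phi(X)e^{-\frac i2\tr BX}}=e^{-\tr B^2/4}\av{\Phi(X-iB)}.
\]
The matrix $B$ is orthogonally conjugate to $Q\oplus0$, where $Q$ is the $2\times2$ Gram matrix of $\mathbf u_1,\mathbf u_2$. By Wishart's formula \cite[Theorem 2.1.14]{Mu}, the image of $d\mathbf u_1d\mathbf u_2$ is a constant times $(\det Q)^{(N-3)/2}dQ$ on $Q>0$. With $S=-iQ$ and $Z=\diag(z_1,z_2)$ we obtain
\begin{equation}\label{gram}
\av{\Phi W}=\I\big[\av{\Phi(X+S\oplus0)}\big],\qquad
\I[F]=\kappa_N\!\int_{Q>0}\!F\,(\det Q)^{\frac{N-3}2}e^{-\frac14\tr Q^2+\frac i2\tr ZQ}dQ ,
\end{equation}
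where $\kappa_N\ne0$ depends only on $N$. We claim that for every fixed polynomial $F$,
\begin{equation}\label{laplace}
\I\big[F(S/\sqrt N)\big]=\lambda_N\big\{e^{-i\bar\zeta\eta}F(\bar\zeta\,1_2)+o(1)\big\},
\end{equation}
with $\lambda_N\neq0$ independent of $F$ and of the $\eta_j$.

To see this, put $Q=\sqrt Nq\left(\begin{smallmatrix}1+v_1&v_2\\v_2&1-v_1\end{smallmatrix}\right)$ with $q>0$ and $|v|<1$. The measure in \eqref{gram} becomes a constant times
\[
\frac{e^{N\Psi-q\eta-qv_1(\eta_1-\eta_2)/2}}{q\,(1-|v|^2)^{3/2}}\,dq\,dv,\qquad
\Psi=\Big[\log q-\frac{q^2}2+iEq\Big]+\frac12\Big[\log(1-|v|^2)-q^2|v|^2\Big].
\]
This is entire in $q$, with Gaussian decay in horizontal strips. Move the $q$-contour to the segment $[0,iE/2]$ followed by the half-line $q=y+iE/2$, $y\ge0$. On this contour the second bracket has real part at most $-\nu^2|v|^2$. The real part of the first bracket increases along the segment, because $|q|^{-1}+|q|>|E|$. On the half-line it equals $\frac12\log(y^2+E^2/4)-y^2/2$ plus a constant. So $\re\Psi$ has a unique maximum, at $q=\nu+iE/2=i\bar\zeta$ and $v=0$. This maximum is nondegenerate and is a critical point of $\Psi$. The leading term of Laplace's method now gives \eqref{laplace}.

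\medskip\noindent{\it Proof of \eqref{C1same}.}
Let $e_1=\tr S$ and $e_2=\det S$. Diagonalising $Q$ and expanding the determinant gives $\av{\det(x-X-S\oplus0)}=h_N-e_1h_{N-1}+e_2h_{N-2}$. By \eqref{laplace}, this combination multiplies the two terms of \eqref{hasym} by $(1-\bar\zeta^2)^2=-4\nu^2\bar\zeta^2$ and by $(1-\bar\zeta\zeta)^2=0$. Thus
\[
\C_{1,2}=\lambda_NM\big\{-4\nu^2\bar\zeta^2c\,e^{i\bar\zeta(\omega-\eta)}+o(1)\big\}.
\]
At $\omega=\eta_1=\eta_2$ the left side is exactly $1$. Hence
\begin{equation}\label{norm}
-4\nu^2\bar\zeta^2c\,\lambda_NM\to1,
\end{equation}
and \eqref{C1same} follows. \qed

\medskip
The corrected formula \eqref{C2same} follows from \eqref{laplace} and \eqref{norm} after an integration by parts; see Appendix~\ref{app:A}. With one vector in place of two, the derivation of \eqref{gram} gives, for $\operatorname{Im}z>0$ and every $N$,
\[
\av{\frac{D(x)}{D(z)^{1/2}}}=\frac{e^{-i\pi N/4}}{2^{N/2}\Gamma(N/2)}
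\int_0^\infty q^{N/2-1}e^{-q^2/4+izq/2}\big(h_N(x)+iq\,h_{N-1}(x)\big)\,dq ,
\]
a two-term formula of the kind recorded in (12) of \cite{FN}.

\section{Conclusions and open problems}

Two square roots with arguments on opposite sides of the real axis amount to a reweighting of one row of the matrix. In the bulk limit the new weight is the elementary function \eqref{w}. The three averages \eqref{C1opp}, \eqref{C2opp} and \eqref{Rlim} are its integrals against a linear function, a quadratic function and the square root of a quadratic form. For equal signs, one Laplace approximation at leading order is enough.

The lemma applies to any number of characteristic polynomials in the numerator, so it may be useful for $\C_{K,2}$ with $K>2$. It does not handle four square roots with general arguments, which occur for systems with absorption \cite{BF}. Our proofs also use the Gaussian law throughout, and say nothing about the universality expected in \cite{FN}.

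\appendix
\section{The second correlation function for equal signs}\label{app:A}

We prove \eqref{C2same}. The leading terms of \eqref{gram} cancel in this case, so we carry out the cancellation exactly before taking the limit. Let $N\ge5$ and
\[
T=x_1+x_2-\partial_{x_1}-\partial_{x_2}=2m-\partial_m .
\]

Adding $s$ to the first diagonal entry of a matrix changes $D(x)$ to $D(x)-sp(x)$, where $p$ is the complementary minor. By \eqref{row}, the mean of $D$ over a GOE first row is $(x-\partial_x)p$, whatever the rest of the matrix is. So $\av{D(x_1)D(x_2)}$ increases by $(s^2-sT)\av{p(x_1)p(x_2)}$. Applying this to each of the two eigenvalues of $S$ in \eqref{gram} gives
\begin{equation}\label{raw}
\av{D(x_1)D(x_2)W}=\I\big[f_N+(\tr S^2-e_1T)f_{N-1}+e_2(e_2-e_1T+T^2)f_{N-2}\big].
\end{equation}

In terms of $S$, the weight in $\I$ is proportional to $e_2^{(N-3)/2}e^{\frac14\tr S^2-\frac12\tr ZS}$, and it vanishes on the boundary of the cone. For a polynomial field $F$ of symmetric matrices, integration by parts therefore gives
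\[
\I\big[2\dv F+\tr F\big((N-3)S^{-1}+S-Z\big)\big]=0,
\]
where the divergence is taken in the coordinates $S_{11},S_{12},S_{22}$. The fields $S$, $e_21_2$ and $e_2\adj(S+Z)$ have divergences $3$, $e_1$ and $\tr S^2+\tr ZS-e_2$. They give, in turn,
\begin{gather*}
\I[\tr S^2]=\I[\tr ZS-2N],\qquad \I[e_1e_2]=\I[e_2\tr Z-(N-1)e_1],\\
\I[e_2^2]=\I\big[(1+\det Z)e_2-(N-1)(\tr ZS-N)\big].
\end{gather*}
The generating functions of Section~\ref{sec:known} show that $f_n-nf_{n-1}=k_n$ and $k_n-nk_{n-1}=\ell_n$. With these relations \eqref{raw} becomes
\[
\I\big[\ell_N+(\tr ZS-e_1T)k_{N-1}+e_2(\sigma(T)+1)f_{N-2}\big].
\]

Put $L=T-m$. On \eqref{gf} the operator $T$ acts as multiplication by $2m/(1+u)$, so $Lf_n=\frac12Tk_n$ and $Lk_n=\frac12T\ell_n$. Since $Tm=mT-1$, we also have
\[
\sigma(T)+1=\sigma(m)+\sigma'(m)L+L^2,\qquad L^2f_n=\tfrac14T^2\ell_n-\tfrac12k_n .
\]
We arrive at the exact formula
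\begin{align}
\av{D(x_1)D(x_2)W}={}&\I\big[\ell_N-\tfrac12e_1T\ell_{N-1}+\tfrac14e_2T^2\ell_{N-2}\big]
+\I\big[\tr\big((Z-m)S\big)\big]k_{N-1}\notag\\
&+\I[e_2]\Big(\sigma(m)f_{N-2}+\tfrac12\big(\sigma'(m)T-1\big)k_{N-2}\Big).\label{exact}
\end{align}

Only leading orders are needed now. We have $z_j-m=i(\eta_j-\omega)/\sqrt N$ and $T/\sqrt N=2E+i\partial_{\omega_1}+i\partial_{\omega_2}+O(1/N)$. By \eqref{hasym},
\[
\ell_{N+j}=M^2N^je^{iE\omega}\big\{c^2\zeta^{2j}e^{2\nu\omega}+\nu^{-1}\cosh\nu\Delta+\bar c^2\bar\zeta^{2j}e^{-2\nu\omega}+o(1)\big\}.
\]
In the limit, $T/\sqrt N$ multiplies these three terms by $2\zeta$, $E$ and $2\bar\zeta$, and it multiplies the leading term of $k_{N-2}$ by $E$. By \eqref{laplace}, the first summand of \eqref{exact} thus multiplies the three terms of $\ell_N$ by
\[
(1-\bar\zeta^2)^2=-4\nu^2\bar\zeta^2,\qquad (1-\bar\zeta E/2)^2=-\nu^2\bar\zeta^2,\qquad 0 .
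\]
For the other two summands use \eqref{fasym}. In units of $-\lambda_NM^2\bar\zeta^2e^{iE\omega-i\bar\zeta\eta}$, and up to $o(1)$, the three summands of \eqref{exact} are
\begin{gather*}
4\nu^2c^2e^{2\nu\omega}+\nu\cosh\nu\Delta,\qquad 4i\zeta(\omega-\eta)\chi,\\
4(\omega-\eta_1)(\omega-\eta_2)\psi+\big(1-2iE(\omega-\eta)\big)\chi .
\end{gather*}
Finally, $4i\zeta-2iE=-4\nu$, and \eqref{norm} gives $-\lambda_NM\bar\zeta^2\sim1/(4\nu^2c)=\bar c/(2\nu)$. Adding the summands and multiplying by $N^{-N/2}$ proves \eqref{C2same}. \qed

\section{Brouwer's conjecture for two Gaussian channels}\label{app:B}

The laws of $\mathsf K$ and $C$ are invariant under orthogonal conjugation. Almost everywhere convergence of characteristic functions to a characteristic function implies convergence in distribution. So it suffices to test against invertible diagonal matrices.

Integrating over the channel vectors shows that $\langle e^{-\frac i2(\eta_1\mathsf K_{11}+\eta_2\mathsf K_{22})}\rangle$ equals $\C_{1,2}$ at $\omega=0$ if $\eta_1\eta_2>0$, and equals $\R(\eta_1,\eta_2)$ if $\eta_1\eta_2<0$. We must check that the limits of these are $e^{-iE\eta/2}\,\mathbb E\,e^{-i\tr C\Xi}$, where $\Xi=\frac\nu2\diag(\eta_1,\eta_2)$.

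Suppose $\eta_1,\eta_2>0$. The function $\det(1+iC)^{-3/2}$ is a constant times the Fourier transform of $e^{-\tr Q}\mathbf 1_{Q>0}$ \cite[Theorem 2.1.11]{Mu}. By Plancherel's theorem, for $\Xi\ge0$ the mean $\mathbb E\,e^{-i\tr C\Xi}$ is proportional to $\int_{Q>0}e^{-\tr Q-\tr(Q+\Xi)}dQ$. It therefore equals $e^{-\tr\Xi}=e^{-\nu\eta}$, in agreement with \eqref{C1same}. Negative $\eta_j$ follow by conjugation.

Suppose $\eta_1\eta_2<0$. Then $\Xi$ is orthogonally conjugate to $\nu\left(\begin{smallmatrix}\eta&b/2\\b/2&0\end{smallmatrix}\right)$, so only the law of $(y,k)=(C_{11},C_{12})$ matters. As in \cite[Appendix A]{FN}, write
\[
\det(1+C^2)=(1+y^2)\Big[\Big(C_{22}-\frac{k^2y}{1+y^2}\Big)^2+\Big(\frac{1+y^2+k^2}{1+y^2}\Big)^2\Big]
\]
and integrate out $C_{22}$. The density of $(y,k)$ is then $\mathcal P(y,k)$, in agreement with \eqref{joint}. This completes the proof of the corollary. \qed

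\end{document}
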